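# SVARs with misdated breaks: Which stability restrictions survive?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification through heteroskedasticity remains valid when the regimes are misdated. We ask which other stability restrictions in structural vector autoregressions with breaks share this property. Cross-regime restrictions on short- and long-run impulse responses do not: in a just-identified model, a response that borrows information from a misdated window generically has a first-order bias. We then classify all analytic equation-by-equation stability restrictions, linear or not, that identify the model by themselves and survive misdating. Each equation must be stable up to the variance of its shock, with at most three exceptions. One equation may be completely stable, one may also have freely changing lag coefficients, and one may change arbitrarily. The schemes on this list survive arbitrary misdating and omitted breaks. They are generically globally identified from two regimes, up to signs and labels, and can be solved by linear algebra.

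## I Introduction

Bacchiocchi and Kitagawa (2024, henceforth BK) identify structural vector autoregressions with breaks (SVAR-WBs) through stability restrictions. Some coefficients or responses are held fixed, and the others change at dates chosen by the researcher. The approach descends from identification through heteroskedasticity, where the choice of dates is largely harmless: Rigobon (2003) shows that the structural equations are still consistently estimated when the windows are wrong. This paper determines how much of that robustness the wider class inherits.

The question matters because stability restrictions carry information between windows. An error in one window can therefore bias the estimates for another window that contains no misassigned observation.

The first contribution concerns the restrictions used in BK's application. Suppose that an identified model restricts impact responses, short-horizon responses, long-run responses or contemporaneous coefficients. If it has enough lags and any cross-regime restriction, it generically fails to survive misdating (Theorem 1). Constant reduced-form slopes do not rescue linear stability restrictions on impact responses: used alone, those that survive identify no shock (Theorem 2).

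The second and main contribution is a converse to Rigobon's result. We allow any analytic features of each structural equation to be held fixed, such as coefficients, elasticities or long-run multipliers. Theorem 3 lists all such schemes that identify the model and survive misdating, for every number of variables, lags and regimes.

The third contribution is constructive. The schemes on the list are exactly robust, and generically globally identified (Theorem 4). They include a model in which the policy rule changes arbitrarily while all the other shock variances change as well.

### I.1 Related literature

Bacchiocchi and Fanelli (2015) and BK give rank conditions for local identification of SVAR-WBs, the latter building on Rubio-Ramírez, Waggoner and Zha (2010). Angelini, Fanelli and Neri (2024) combine stability restrictions with external instruments. These results take the regimes as correctly specified. Abrupt breaks can be dated consistently (Bai, 2000), so our concern is with dates that are imposed and breaks that are omitted.

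For the heteroskedastic model of Rigobon (2003) and Lanne and Lütkepohl (2008), robustness is well understood. See also Sims (2020), Lewis (2021), and the exposition of the associated eigenvalue problem in Milunovich (2026). It is also familiar that a completely stable equation remains valid in any subsample or pooled sample (Magnusson and Mavroeidis, 2014; Peters, Bühlmann and Meinshausen, 2016). Theorem 4 extends these sufficiency arguments. We know of no earlier necessity result or classification.

Section II presents the model and Section III the identification theory. Section IV gives the algorithm, Section V an example, and Section VI concludes. Proofs are in the Appendix.

## II Econometric framework: SVAR with misdated breaks

There are $n\ge2$ variables, $l$ lags and $s\ge2$ regimes, and no deterministic terms. Put $m=nl$, $N=n+m$ and $w_t=(y_t',\dots,y_{t-l}')'$. In regime $p$,
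$$A^pw_t=\varepsilon_t,$$
where $\varepsilon_t$ is Gaussian white noise with covariance $I_n$.

We identify an $n\times N$ matrix $A=(A_0,\dots,A_l)$ with the polynomial $A(z)=\sum_iA_iz^i$, and likewise for row vectors. The rows $a_j$ of $A$ are the structural equations. The impact matrix is $C=A_0^{-1}$, with columns $c_j$, and $\bar C=(C',0)'$ is $N\times n$. The rows that involve only lags form the space $\Lambda=\{u\in\mathbb R^N:u(0)=0\}$. All regimes are stationary, meaning that $\det A^p(z)\neq0$ for $|z|\le1$.

The moment matrix $\Gamma(A)=E(w_tw_t')$ lies in the space $\mathcal T$ of symmetric block Toeplitz matrices. It satisfies the Yule–Walker equations
$$A\Gamma A'=I_n,\qquad A\Gamma u'=0\quad(u\in\Lambda),\tag{1}$$
or equivalently $\Gamma A'=\bar C$. Conversely, if $\Gamma\in\mathcal T$ is positive definite and $A$ solves (1), then $A$ is stationary and $\Gamma=\Gamma(A)$ (Whittle, 1963). Thus $\Gamma$ parametrizes the reduced form. Differentiating (1) shows that $d\Gamma$ has kernel $\{KA:K'=-K\}$, and a dimension count shows that it is onto $\mathcal T$.

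Write $\Gamma^p=\Gamma(A^p)$. If a share $\tau$ of window $p$ actually belongs to an adjacent regime $q$, its sample moments converge to $(1-\tau)\Gamma^p+\tau\Gamma^q$.

When the reduced-form slopes are restricted to be constant, pooling leaves them unchanged and only mixes the covariances $\Sigma^p=C^pC^{p\prime}$. We treat this as the case $l=0$.

## III Theory of identification under misdating

### III.1 Definitions

A point $(A^1,\dots,A^s)$ is *admissible* if it satisfies the equality restrictions.

**Definition 1 (Rank condition).** The rank condition holds at an admissible point if no nonzero direction $(K_1A^1,\dots,K_sA^s)$, with every $K_p$ skew-symmetric, satisfies the linearized restrictions.

This is BK's condition for local identification.

**Definition 2 (Survival).** The restrictions *survive misdating* at an admissible point if the following holds for all adjacent $p,q$. There is a differentiable path $A(\tau)$ starting at $A^p$, admissible together with the true parameters of the other regimes, such that
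$$\Gamma(A(\tau))=(1-\tau)\Gamma^p+\tau\Gamma^q+o(\tau).$$

This is a weak requirement. It asks only that a small error in one window leave the true parameters of the other windows compatible with the data, to first order. Let $\mathcal E^p$ be the space of directions in which $A^p$ alone may move under the linearized restrictions. Survival implies
$$\Gamma^q-\Gamma^p\in d\Gamma_{A^p}(\mathcal E^p).\tag{2}$$

### III.2 Restrictions on impulse responses

BK's restrictions take the form
$$\sum_{p=1}^s\mathbf R_{pj}\,G_j(A^p)=0,\qquad j=1,\dots,n,\tag{3}$$
where $G_j$ is column $j$ of a matrix function $G$. As in BK, $G$ is continuously differentiable with surjective derivative, and $G(Q'A)=G(A)Q$ for orthogonal $Q$. Zero restrictions within regimes are included.

Suppose that $G$ depends only on $A_0,\dots,A_h$ and possibly on $A(1)$. Set $\iota=1$ if $A(1)$ is used and $\iota=0$ otherwise. This covers responses up to horizon $h$ and long-run responses. The *slice* through $A$ consists of the matrices
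$$A(z)+z^{h+1}(1-z)^\iota X(z),\qquad \deg X\le l-h-1-\iota .$$
The restrictions do not distinguish between the stationary points of a slice.

**Theorem 1.** *Let $l\ge h+\iota+2$, and consider an admissible point of (3) at which the rank condition holds.*

*(a) Suppose that (3) is not equivalent to restrictions that each involve a single regime. Then there is a regime $p$ such that, for each adjacent $q$, condition (2) fails for almost every stationary $A^q$ in its slice.*

*(b) Suppose that there are exactly $sn(n-1)/2$ restrictions, so that the solution is locally a function of $\Gamma^1,\dots,\Gamma^s$. Let $\eta$ be an entry of $G(A^r)$ whose derivative with respect to $\Gamma^p$ is nonzero, where $p\ne r$. Contaminating window $p$ with regime $q$ changes $\eta$ by $\kappa\tau+o(\tau)$, and $\kappa\neq0$ for almost every stationary $A^q$ in its slice.*

*Proof.* See the Appendix.

BK's application has $h=\iota=0$ and $l=6$, so the lag requirement is met. The next result shows that changing slopes are not the only source of the problem.

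**Theorem 2.** *Let $l=0$. Suppose that the only restrictions are $c_j^p-c_j^q\in D_j$ for all $j,p,q$, where the $D_j$ are given subspaces of $\mathbb R^n$. If they survive misdating on a set of admissible points of positive measure, then at almost every admissible point all sufficiently small rotations of $C^1$ belong to the identified set.*

*Proof.* See the Appendix.

### III.3 Restrictions on structural equations

We now allow nonlinear restrictions that involve all the lags.

**Definition 3 (Scheme).** A *scheme* imposes
$$\theta_j(a_j^1)=\dots=\theta_j(a_j^s),\qquad j=1,\dots,n,$$
and nothing else. The *stable features* $\theta_j$ are some, none or all of the coordinates of a real-analytic diffeomorphism from an open set $U_j\subset\mathbb R^N$ onto a box. All matrices in $U=\prod_jU_j$ are stationary.

Near a generic point, holding fixed any list of analytic functions of an equation is a restriction of this form. We call the level sets of $\theta_j$ *leaves*, and write $E_j(a)=\ker d\theta_j(a)$ for their tangent spaces. Four types of equation play a role.

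| Type | What may change across regimes | $E_j(a)$ |
|---|---|---|
| Stable | nothing | $0$ |
| Heteroskedastic | the shock variance | $\mathbb Ra$ |
| Semi-free | the shock variance and all lag coefficients | $\mathbb Ra+\Lambda$ |
| Free | everything | $\mathbb R^N$ |

**Theorem 3 (Classification).** *Let $n\ge2$, $l\ge1$ and $s\ge2$. For any scheme, the following are equivalent.*

*(i) The rank condition holds at some admissible point, and the scheme survives misdating on a set of admissible points of positive measure.*

*(ii) Every equation is heteroskedastic, except for at most one stable, at most one semi-free and at most one free equation. At least one equation is stable or heteroskedastic.*

*For $l=0$, statement (i) implies that every equation is heteroskedastic, except for at most one stable and at most one free equation.*

*Proof.* See the Appendix.

Every identified scheme outside the list therefore fails at almost every parameter point.

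**Corollary 1.** *If the stable features are linear, (i) requires a bivariate model with one stable and one free equation.*

*Proof.* For linear features, $E_j(a)$ does not depend on $a$. This excludes the heteroskedastic and semi-free types. ∎

The remaining linear model is the classical one in which a shifting supply curve traces out a stable demand curve (Working, 1927).

**Remark 1.** Failure to survive means that the full set of restrictions is false for the misdated windows at the true values of the stable features. A weaker scheme may still be valid. For example, if only one coefficient of a policy rule is thought to change, robustness can be obtained by leaving the whole rule free.

## IV Estimating the structural parameters from misdated windows

Consider a scheme as in Theorem 3(ii), with each type understood globally as described in the table. Let $J$ index the stable and heteroskedastic equations, and let $\bar\Gamma^p$ be the population moment matrix of window $p$.

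**Algorithm 1.**

1. Compute the row spaces $\mathcal R^p=\{e:e\bar\Gamma^pu'=0\text{ for all }u\in\Lambda\}$ of the fitted VARs, and put $\mathcal R=\mathcal R^1\cap\mathcal R^2$.
2. Diagonalize the forms $\bar\Gamma^1$ and $\bar\Gamma^2$ simultaneously on $\mathcal R$. The eigenvectors are the equations in $J$. The stable equation, if present, has variance ratio one.
3. Let $Z^p$ be the $\bar\Gamma^p$-orthogonal complement of $\mathcal R$ in $\mathcal R^p$. If $Z^p$ is a line, it is the remaining equation.
4. If $Z^p$ is a plane, intersect the planes $\{e(0):e\in Z^p\}$ for $p=1,2$. The semi-free equation is the element of $Z^p$ whose contemporaneous part lies on the resulting line. The free equation is its orthogonal complement in $Z^p$.
5. Scale every equation to unit variance in each window.

**Theorem 4.** *Let $l\ge1$, and let the scheme satisfy Theorem 3(ii).*

*(a) Every convex combination of the moment matrices of any number of admissible regimes is generated by a structural matrix with the same stable features.*

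*(b) Almost every admissible point is globally identified, up to signs and the ordering of the heteroskedastic equations, and Algorithm 1 recovers it.*

*(c) At almost every admissible point, the following holds for all mixing weights outside a proper algebraic set that does not contain the correct dating. Up to the same signs and ordering, Algorithm 1 returns the true stable features, and the true $A^p$ for every uncontaminated window.*

*Proof.* See the Appendix.

## V An example: the effect of monetary policy

Take Model I as displayed in BK's Table 1, with constant slopes. Order the shocks as monetary, supply and demand. The interest-rate row of $C^p$ is unrestricted, and the inflation and output rows are
$$\begin{pmatrix}0&g&0\\ \mu_1&k&d\end{pmatrix}\ \text{in regime 1},\qquad \begin{pmatrix}0&g&x\\ \mu_2&k&d\end{pmatrix}\ \text{in regime 2}.$$
With $S=\Sigma^2-\Sigma^1$, every solution satisfies
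$$d^2=S_{\pi y}^2/S_{\pi\pi},\qquad \mu_1^2=\Sigma^1_{yy}-(\Sigma^1_{\pi y})^2/\Sigma^1_{\pi\pi}-d^2 .$$
If the break is dated too early, the first window is uncontaminated and $S$ becomes $(1-\tau)S$. The estimated output effect of monetary policy in the *first* regime then has a limit $\hat\mu_1$ with
$$\hat\mu_1^2=\mu_1^2+\tau d^2 .$$
The restricted model still fits both window covariances exactly. If 12 of the 117 quarters in the second window are misassigned, a true effect of zero is reported with magnitude $0.32\,|d|$.

## VI Conclusion

Robustness to misdating nearly characterizes identification through heteroskedasticity. Among equation-by-equation stability restrictions, the only other possibilities are one stable, one semi-free and one free equation. Cross-regime restrictions on impulse responses generically require the dates to be right.

The classification concerns identification by breaks alone. We have not extended it to deterministic terms, or to schemes that also use zero or inequality restrictions.

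## Appendix A Proofs

### A.1 Poles of the moment matrix

In the companion form $w_t=\Phi w_{t-1}+\bar C\varepsilon_t$, the moment matrix solves $\Gamma-\Phi\Gamma\Phi'=\bar C\bar C'$. This defines $\Gamma(A)\in\mathcal T$ as a rational function of $A$. It is defined at every *nonresonant* $A$, meaning that $A_0$ is invertible and no two roots of $\det A(z)$, equal or distinct, have product one.

Call $A$ *simply resonant at $\zeta>1$* if:

- $A_0$ is invertible;
- $\zeta$ and $1/\zeta$ are simple roots of $\det A(z)$, and no other pair of roots has product one;
- the left null vectors of $A(\zeta)$ and $A(1/\zeta)$ are not orthogonal.

Let $x,x_*$ be the corresponding right null vectors. Define $\Xi(\zeta,x,x_*)\in\mathcal T$ to have $(i,k)$ block $\zeta^{i-k}xx_*'+\zeta^{k-i}x_*x'$. The next lemma also applies to scalar autoregressions.

**Lemma 1.** *Let $A$ be simply resonant and let $\ell$ be a linear functional on $\mathcal T$. If $\ell(\Gamma(\tilde A))$ is bounded along some nonresonant sequence $\tilde A\to A$, then $\ell(\Xi)=0$.*

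*Proof.* On symmetric matrices, the operator $\Gamma\mapsto\Gamma-\Phi\Gamma\Phi'$ has eigenvalues $1-\lambda_i\lambda_k$, $i\le k$, where the nonzero $\lambda_i$ are the reciprocal roots of $\det A(z)$. At $A$ it therefore has a simple zero eigenvalue. Multiplied by the eigenvalue that tends to zero, $\Gamma(\tilde A)$ converges to the corresponding spectral projection of $\bar C\bar C'$.

Take residues at $\zeta$ and $1/\zeta$ in
$$(I-z\Phi)^{-1}\bar C=(1,z,\dots,z^l)'\otimes A(z)^{-1}.$$
They show that this projection is a nonzero constant, times the inner product of the two left null vectors, times $\Xi$. ∎

**Lemma 2.** *Let $l\ge h+\iota+2$ and let $A$ be stationary. If a linear functional $\ell(\Gamma)$ is constant on a subset of positive measure of the slice through $A$, then $\ell=0$.*

*Proof.* By rationality, $\ell(\Gamma)$ is constant on all nonresonant points of the slice, and these are dense. Hence $\ell(\Xi)=0$ at every simply resonant point of the slice.

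Fix $\zeta>1$ and put $\nu=l-h-1-\iota\ge1$. Take $X=S_1\operatorname{diag}(\pi_1,\dots,\pi_n)S_2^{-1}$, where $S_1,S_2$ are invertible and the $\pi_i$ are polynomials of degree $\nu$. Choose their $n\nu$ roots real, distinct and different from $0$ and $\pm1$, with $\pi_1(\zeta)=\pi_2(1/\zeta)=0$ and no other reciprocal pair. For generic $S_1$, the first two rows of $S_1^{-1}$ are not orthogonal, and the eigenvalues $\mu_i$ of $X(1)^{-1}A(1)$ satisfy $\mu_i+\mu_k\ne0$ for all $i,k$.

The matrix $\epsilon A+z^{h+1}(1-z)^\iota X$ is a multiple of a point of the slice. As $\epsilon\to0$, $n(h+1)$ roots of its determinant tend to zero, and $n\nu$ tend to the roots of the $\pi_i$. If $\iota=1$, the other $n$ roots are $1+\epsilon\mu_i+o(\epsilon)$.

By the implicit function theorem, we can move the root $1/\zeta$ of $\pi_2$ by $O(\epsilon)$ so that the perturbed roots near $\zeta$ and $1/\zeta$ have product exactly one. The resulting point is simply resonant. Letting $\epsilon\to0$ gives $\ell(\Xi(\zeta,x,x_*))=0$, where $x,x_*$ are the first two columns of $S_2$.

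Write $\ell(\Gamma)=\sum_{k=0}^l\operatorname{tr}(\Omega_k'\Gamma_k)$, where $\Gamma_k$ is block $(k,0)$ and $\Omega_0$ is symmetric. Since $S_2$ is arbitrary, $\sum_k(\zeta^k\Omega_k+\zeta^{-k}\Omega_k')=0$ for all $\zeta>1$. Thus every $\Omega_k$ vanishes. ∎

### A.2 Proof of Theorem 1

(a) Let $B_p$ be the derivative of (3) with respect to $A^p$, so that $\mathcal E^p=\ker B_p$. Suppose that $d\Gamma(\mathcal E^p)=\mathcal T$ for every $p$. Then $\mathcal E^p$ and the rotations $KA^p$ span all directions, so the range of $B_p$ is the image of the rotations. By the rank condition, the ranges of $B_1,\dots,B_s$ form a direct sum.

Since $dG$ is onto, the range of $B_p$ is the product over $j$ of the column spaces of the $\mathbf R_{pj}$. Hence (3) holds only if each of its terms vanishes, contrary to the hypothesis.

So for some $p$ there is a nonzero $\ell$ that annihilates $d\Gamma(\mathcal E^p)$. This space does not depend on $A^q$. By Lemma 2, $\ell(\Gamma^q-\Gamma^p)\neq0$ for almost every $A^q$ in its slice.

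(b) Let $\ell$ be the derivative of $\eta$ with respect to $\Gamma^p$, so that $\kappa=\ell(\Gamma^q-\Gamma^p)$. When only $\Gamma^p$ changes, each other regime $i$ moves in a direction $K_iA^i$, and $G(A^i)$ moves by $G(A^i)K_i'$. The linear system that determines $\ell$ thus involves $A^q$ only through $G(A^q)$. So $\ell$ is the same throughout the slice, and Lemma 2 applies. ∎

### A.3 Proof of Theorem 2

Let $\mathcal D$ be the space of matrices whose $j$th column lies in $D_j$ for each $j$. Put $T_C=\{CD'+DC':D\in\mathcal D\}$. Condition (2) for the pair $C,\,C+D$ says that $DD'\in T_C$. This rank condition is polynomial, so it holds for all $D\in\mathcal D$ and all $C$ in the open set where $\dim T_C$ is maximal.

Take such a $C$ and a symmetric $\Omega$ orthogonal to $T_C$. This means that $v'\Omega c_j=0$ for all $j$ and all $v\in D_j$. For small $t$, put $C_t=(I+t\Omega)C$ and $\Omega_t=\Omega(I+t\Omega)^{-1}$. Since $\Omega_tC_t=\Omega C$, the symmetric matrix $\Omega_t$ is orthogonal to $T_{C_t}$. Therefore $v'\Omega_tv=0$ for $v\in D_j$. Differentiating at $t=0$ gives $\|\Omega v\|^2=0$.

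It follows that $T_C$ contains $CZ'+ZC'$ whenever the columns of $Z$ lie in $\sum_jD_j$. Any such $Z$ can then be written as $D+CK$, with $D\in\mathcal D$ and $K$ skew-symmetric. Given a skew-symmetric $K_1$, apply this to $C=C^p$ and $Z=(C^1-C^p)K_1$. We obtain
$$C^1K_1-C^p(K_1+K)\in\mathcal D.$$
So every infinitesimal rotation of regime 1 extends to an admissible rotation of all regimes. The map to the reduced form has locally constant rank at almost every admissible point, and the constant rank theorem gives the conclusion. ∎

### A.4 Proof of Theorem 3

The implication from (ii) to (i) is proved in Section A.5. Here we assume (i).

**Preparation.** Admissible points form a connected analytic manifold, so the rank condition holds almost everywhere. We may therefore shrink $U$ to a smaller product of coordinate boxes. The four types are defined by analytic identities, so a type established on the smaller set holds on the original one.

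Let $\mathcal E(A)=\prod_jE_j(a_j)$, and shrink $U$ so that $d\Gamma$ is injective on $\mathcal E(A)$. Condition (2) is then the vanishing of analytic minors. Hence
$$\Gamma(\tilde A)-\Gamma(A)\in d\Gamma_A(\mathcal E(A))\tag{4}$$
for all $A,\tilde A\in U$ in the same product of leaves.

There is at most one stable equation, since two could be rotated into each other by the same angle in all regimes. There is at most one free equation, since two could be rotated in a single regime.

We use one fact about polynomial matrices. A matrix with rows $b_i(z)$ of prescribed degrees is *minimal* if it has full row rank at every complex $z$ and its leading row coefficients are independent. Forney (1975) shows that every polynomial row in the rational span of a minimal matrix equals $\sum_i\rho_ib_i$ with polynomial $\rho_i$, and has degree $\max_i(\deg\rho_i+\deg b_i)$. Appending a generic row to a minimal matrix with at most $n-2$ rows preserves minimality, because a rank drop at a given $z\in\mathbb C\cup\{\infty\}$ has codimension at least two.

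Fix an equation $j$. Write $(e,b)$ for the matrix with row $j$ equal to $e$ and other rows $b$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, and put
$$\Delta_b(e)=\det(e(z),b(z))\in\mathcal P_m.$$
If $b$ is minimal with row degrees $l$, then $\ker\Delta_b$ is the real span of its rows. By counting dimensions, $\Delta_b$ is then onto and $\Delta_b(\Lambda)=z\mathcal P_{m-1}$.

Let $\Gamma^0(e,b)=\lim_{\sigma\to0}\Gamma(e,b/\sigma)$ be the contribution of shock $j$. For stationary $(e,b)$, Cramer's rule gives
$$u\,\Gamma^0(e,b)\,v'=\int\frac{\Delta_b(u)\overline{\Delta_b(v)}}{|\Delta_b(e)|^2},\tag{5}$$
where $\int$ denotes the average over the unit circle.

For $a\in U_j$, let $\mathcal L$ be its leaf, and define
$$E^+=E_j(a)+\mathbb Ra,\qquad V_j=\operatorname{span}\{e(0):e\in\mathcal L\},\qquad r_j=\dim V_j.$$
Let $\mathcal W_b$ be the space of functions of $e$ that are affine in $\Gamma(e,b)$. Shrink $U$ so that the following hold for every $j$:

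- Every row in $U_j$ is minimal of degree $l$.
- The dimensions of $E^+$, of $V_j$ and of the restriction $\mathcal W_b|_{\mathcal L}$ are constant. This is possible because they are bounded and lower semicontinuous. By analyticity they do not change when a leaf is shortened.
- If $r_j\ge2$, then $V_jc_k\ne0$ for all $k\neq j$. For $v\in V_j$ independent of $a_j(0)$, Cramer's rule shows that $vc_k\ne0$ for generic $b$.

Call equation $j$ *large* if $E^+\ne\mathbb Ra$. An equation that is not large is stable or heteroskedastic.

**Lemma 3.** *If $l\ge1$ and equation $j$ is large, then $E^+$ has codimension at most $n-1$.*

*Proof.* Suppose that the codimension is at least $n$. Complete $a$ to a basis $a,v_1,\dots,v_k$ of $E^+$, and let $\tilde a\in\mathcal L$.

Apply (4) to $(a,b)$ and $(\tilde a,b)$, and differentiate the second equation of (1). This gives $v\in E_j(a)$ with
$$v\Gamma(a,b)u'+a\Gamma(\tilde a,b)u'=0\qquad(u\in\Lambda).$$
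Since $a\Gamma(a,b)$ vanishes on $\Lambda$, the $k+1$ functionals $v_i\Gamma(a,b)$ and $a\Gamma(\tilde a,b)$ on $\Lambda$ are linearly dependent.

This dependence is a rational identity in $b$. We may therefore replace $b$ by $b/\sigma$ and let $\sigma\to0$. By (5), the functionals
$$\varphi\mapsto\int\frac{\Delta_b(v_i)\bar\varphi}{|\Delta_b(a)|^2},\qquad \varphi\mapsto\int\frac{\Delta_b(a)\bar\varphi}{|\Delta_b(\tilde a)|^2}\qquad(\varphi\in z\mathcal P_{m-1})\tag{6}$$
are dependent whenever $b$ is minimal and both systems are stationary. By continuity, minimality can be dropped.

*Choice of $b$.* There is a row $\beta$ of degree at most $l-1$ such that $\beta$ and $z\beta$ are independent modulo $E^+$. To see this, note that two linear maps with dependent values at every vector are either linearly dependent or map into a common line. (If one has rank at least two, compare the proportionality factors at $x$, $x'$ and $x+x'$ for vectors with independent images.)

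The ranges of $\beta\mapsto\beta$ and $\beta\mapsto z\beta$ together span $\mathbb R^N/E^+$, which has dimension at least two. So if no such $\beta$ existed, $E^+$ would contain all the rows $(\alpha_0+\alpha_1z)\beta$ for some fixed $(\alpha_0,\alpha_1)\ne0$. These rows form a space of codimension $n$, which would equal $E^+$ and contain $a$. This contradicts the minimality of $a$.

Write $\delta(e)=\det(e,\beta,b_2,\dots,b_{n-1})\in\mathcal P_{m-1}$. For generic $\beta$ and generic rows $b_i$ of degree $l$, Forney's result and the preceding argument give
$$\ker\delta=\operatorname{span}(\beta,z\beta,b_2,\dots,b_{n-1}),\qquad \ker\delta\cap E^+=0.\tag{7}$$
We may also take $(a,b_2,\dots,b_{n-1})$ minimal. Then $\beta\mapsto\delta(a)$ is injective, and hence onto $\mathcal P_{m-1}$. So we can require in addition that $\delta(a)$ have $m-1$ distinct roots outside the unit circle.

Take $\tilde a$ close to $a$, and use
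$$b=\big((1-\lambda z)\beta,\ b_2,\dots,b_{n-1}\big),\qquad -1<\lambda<1.$$

*The contradiction.* On test polynomials $\varphi=(1-\lambda z)\varphi_0$ with $\varphi_0\in z\mathcal P_{m-2}$, the values in (6) do not depend on $\lambda$. The first $k$ functionals are independent on these polynomials. Indeed, for the weight $|\delta(a)|^{-2}$, the orthogonal complement of $z\mathcal P_{m-2}$ in $\mathcal P_{m-1}$ is $\mathbb R\delta(a)$, and (7) applies.

Hence there is a single $v$, independent of $\lambda$, such that
$$f=\frac{\delta(v)}{\delta(a)}+\left|\frac{\delta(a)}{\delta(\tilde a)}\right|^2$$
is orthogonal to $\varphi/[(1-\lambda z)\delta(a)]$ for all $\varphi\in z\mathcal P_{m-1}$.

Taking $\varphi=z\delta(a)$ shows that $f$ is orthogonal to $z/(1-\lambda z)$ for all $\lambda\in(-1,1)$. So $f$ has no positive Fourier coefficients, and its rational extension has no pole in $|z|>1$. A root of $\delta(\tilde a)$ that is not a root of $\delta(a)$ would be such a pole. The roots of $\delta(a)$ are simple and $\tilde a$ is close to $a$, so the two polynomials are proportional.

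Near $a$, the leaf therefore lies in $\mathbb Ra+\ker\delta$. By (7), $E^+=\mathbb Ra$, a contradiction. ∎

**Lemma 4.** *Let $l\ge0$, let equation $j$ be large, and let $(a,b)\in U$. Every function in $\mathcal W_b$ that vanishes on $\mathcal L$ has the form*
$$e\mapsto\frac{e(0)\xi}{e(0)c_j},\qquad\text{with }V_j\xi=0.$$

*Proof.* The matrices $\Gamma(e,b)$ lie in the affine space
$$\{\Gamma\in\mathcal T:\ b\Gamma b'=I_{n-1},\ b\Gamma u'=0\text{ for }u\in\Lambda\}.$$
By (1), they exhaust its positive definite elements. The space thus has dimension at most $N$, and $\dim\mathcal W_b\le N+1$.

Replacing row $j$ by $e$ changes $c_k$ to $c_k-c_j\,e(0)c_k/(e(0)c_j)$ for $k\neq j$. Therefore
$$a\,\Gamma(e,b)\,a_k'=-\frac{e(0)c_k}{e(0)c_j}\qquad(k\ne j).\tag{8}$$
Together with the constants, these functions span the $n$-dimensional space
$$\mathcal S_b=\{e\mapsto e(0)\xi/\Delta_b(e)(0):\xi\in\mathbb R^n\}\subset\mathcal W_b.$$
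The elements of $\mathcal S_b$ that vanish on $\mathcal L$ form a space of dimension $n-r_j$. By the dimension bound, it suffices to prove that $\dim\mathcal W_b|_{\mathcal L}\ge r_j+m+1$.

Suppose not. Then, for all $b$ in an open set, $\mathcal S_b$ and the entries of $\Gamma(\cdot,b)$ span at most $r_j+m$ dimensions on $\mathcal L$. This says that certain determinants of values at finitely many points of $\mathcal L$ vanish. These are rational identities in $b$, and they hold wherever they are defined. Replacing $b$ by $b/\sigma$ and letting $\sigma\to0$ gives the same bound with $\Gamma^0$ in place of $\Gamma$.

*Case $l=0$.* Here $\Delta_b(e)=ec$, where the cofactor vector $c$ ranges over an open set, and $\Gamma^0=cc'/(ec)^2$. The bound says that $1/(ec)$ agrees on $\mathcal L$ with a linear function of $e$. Since the equation is large, some ratio $e\tilde c/(ec)$ is nonconstant on $\mathcal L$. The functions $1/[e(c+t\tilde c)]$, for small $t$, are then infinitely many linearly independent functions. This is a contradiction.

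*Case $l\ge1$.* We first find a point $a\in\mathcal L$ and a minimal $b$ such that
$$\Delta_b(E^+)=\mathcal P_m\quad\text{and the scalar polynomial }\Delta_b(a)\text{ is simply resonant.}\tag{9}$$
By Lemma 3, we can choose $b_2,\dots,b_{n-1}$ so that $(a,b_2,\dots,b_{n-1})$ is minimal and $Z=E^++\operatorname{span}(b_2,\dots,b_{n-1})$ has codimension at most one. The map $b_1\mapsto\det(a,b_1,\dots,b_{n-1})$ is onto $\mathcal P_m$, and its kernel lies in $Z$.

If $m\ge3$, the simply resonant polynomials span $\mathcal P_m$, because their closure contains $(1-tz+z^2)\mathcal P_{m-2}$ for all $t>2$. We can therefore choose $b_1$ with a simply resonant determinant and with $Z+\mathbb Rb_1=\mathbb R^N$. Adding a large multiple of $a$ to $b_1$ preserves both properties and makes $b$ minimal. This gives (9).

If $m=2$, then $n=2$ and $l=1$. Let $\omega(a,e)$ be the constant coefficient of $\det(a(z),e(z))$ minus its $z^2$ coefficient. This is a nondegenerate skew form on $\mathbb R^4$. The simply resonant polynomials span the hyperplane on which these two coefficients agree, so the same choice works unless $\omega(a,E_j(a))=0$.

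Suppose that this equality held throughout the leaf. In leaf coordinates we would have $\omega(a,\partial_ia)=0$. Differentiating and antisymmetrizing gives $\omega(\partial_ka,\partial_ia)=0$. Then $E^+$ would be an isotropic subspace of dimension at least three in $\mathbb R^4$, which is impossible. So (9) can again be arranged.

For this $b$, the rational extension of (5) shows that the span of the entries of $\Gamma^0$ contains the autocovariances $\gamma_0,\dots,\gamma_m$ of the scalar autoregression with polynomial $\Delta_b(e)$. Suppose that $\sum_k\alpha_k\gamma_k$ agrees with an element of $\mathcal S_b$ on the nonresonant points of $\mathcal L$. It is then bounded near $a$.

By (9), the map $e\mapsto\Delta_b(e)/\Delta_b(e)(0)$ is a submersion at $a$ from $\mathcal L$ to the polynomials with constant term one. So near $a$ the nonresonant points are dense in the leaf, and there are simply resonant points for every $\zeta$ in an interval. Lemma 1 gives $\sum_k\alpha_k(\zeta^k+\zeta^{-k})=0$ on that interval. Hence all $\alpha_k$ vanish, and the span has dimension at least $r_j+m+1$. This contradicts the bound. ∎

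**Completion of the proof.** Fix $A\in U$ and write $\Gamma=\Gamma(A)$. Call an $N\times n$ matrix $Y$ *normal* if its columns satisfy $E_j(a_j)Y_j=0$ and if $M=AY$ is symmetric. The maps $\dot A\mapsto\operatorname{tr}(\dot AY)$ with $Y$ normal are exactly the functionals that annihilate $\mathcal E(A)$ and all rotations $KA$.

*Step 1. If $Y_j=0$ for every normal $Y$ at every $A\in U$, then equation $j$ is free.*

Under this hypothesis, any change of row $j$ is the sum of a rotation and an element of $\mathcal E(A)$. Suppose that $\theta_j$ has at least one coordinate, and fix a nonzero change in $\theta_j$. In each regime, some rotation produces this change and leaves all other $\theta_k$ fixed. These rotations violate the rank condition at every admissible point in $U^s$, a contradiction.

*Step 2. Each normal matrix gives a moment condition.*

The rows of $A$ and the space $\Lambda$ are $\Gamma$-orthogonal complements. So we can write uniquely $Y_k=\Gamma(A'M_k+u_k')$, where $u_k\in\Lambda$ and $M_k$ is column $k$ of $M$. Define
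$$F(\tilde A)=\tfrac12\operatorname{tr}\big[M(A\Gamma(\tilde A)A'-I)\big]+\sum_ka_k\Gamma(\tilde A)u_k'.$$
This function is affine in $\Gamma(\tilde A)$. By (1), $F(A)=0$ and $dF_A(\dot A)=-\operatorname{tr}(\dot AY)$. By (4), $F$ vanishes on the product of leaves through $A$.

Let $j$ be large. Apply Lemma 4 to $F$ as a function of row $j$, and differentiate at $a_j$. This gives $Y_j=(\xi_j',0)'$ with $V_j\xi_j=0$. Since $\Gamma A'=\bar C$, we obtain
$$u_j=0,\qquad M_{jj}=0.\tag{10}$$
For a heteroskedastic equation $k$, normality gives $M_{kk}=0$ directly.

Now apply Lemma 4 to one large equation after another. It follows that $F$ still vanishes when every large row ranges over $\{e\in U_j:e(0)\in V_j\}$ and every other row ranges over its leaf.

*Step 3. A large equation with $r_j\ge2$ is free.*

Replace $a_j$ by a nearby $e$ with $e(0)\in V_j$. Replace each other $a_k$ by $a_k/\sigma_k$, with $\sigma_k$ near one, and with $\sigma_k=1$ if equation $k$ is stable. By Step 2, $F$ vanishes at this point. Its last sum is zero by (1) and (10), and the diagonal terms of the trace are zero too. Rescaling shock $k$ multiplies (8) by $\sigma_k^2$. Hence
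$$\sum_{k\ne j}\sigma_k^2\,M_{jk}\,e(0)c_k=0.$$
At most one $\sigma_k$ is fixed, so every term vanishes. Since $V_jc_k\neq0$, we get $M_j=0$, and thus $Y_j=0$. Step 1 applies.

When $l=0$, every large equation has $r_j\ge2$, so that case is complete.

*Step 4. A large equation with $r_j=1$ is semi-free.*

Here $E^+\subset\mathbb Ra_j+\Lambda$, and Lemma 3 gives equality. Suppose that $a_j\notin E_j(a_j)$. Then $E_j(a_j)$ is complementary to the row space of $A$. Choose $Y_j$ to annihilate $E_j(a_j)$ and every $a_k$ with $k\ne j$, and to satisfy $a_jY_j=1$. Set the other columns of $Y$ to zero. This normal matrix has $M_{jj}=1$, contrary to (10). So $E_j(a_j)=\mathbb Ra_j+\Lambda$.

*Step 5. The remaining exclusions.*

Suppose that equations $j$ and $k$ are both semi-free. The matrix with $Y_j=(c_k',0)'$, $Y_k=(c_j',0)'$ and all other columns zero is normal. It gives $F(\tilde A)=a_j\Gamma(\tilde A)a_k'$. Adding the same small nonzero $u\in\Lambda$ to both rows keeps them in their leaves. But (1) then gives $F=u\Gamma(\tilde A)u'>0$, a contradiction.

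Finally, suppose that no equation is stable or heteroskedastic. Then $n=2$, with equation 1 semi-free and equation 2 free, say. Every normal matrix has $Y_2=0$. Symmetry of $M$ and (10) give $Y_1=0$, contradicting Step 1. This proves (ii). ∎

### A.5 Proof of Theorem 4

(a) Fix representatives $a_j$, $j\in J$, using the actual row for a stable equation. If there is a semi-free equation, let $\alpha\in\mathbb R^n$ represent its contemporaneous direction. The moment matrix of every regime satisfies the following conditions:

- $a_j\Gamma u'=0$ for $j\in J$ and $u\in\Lambda$;
- $a_j\Gamma a_k'=0$ for distinct $j,k\in J$;
- $a_j\Gamma a_j'=1$ if equation $j$ is stable;
- $a_j\Gamma(\alpha,0)'=0$ for $j\in J$, if there is a semi-free equation.

These conditions are affine in $\Gamma$, so they hold for every convex combination.

Conversely, suppose that a positive definite $\Gamma\in\mathcal T$ satisfies them. Keep the rows $a_j$, $j\in J$. For the semi-free equation, take the residual of $(\alpha,0)$ after $\Gamma$-orthogonal projection on $\Lambda$. For the free equation, take the remaining direction orthogonal to $\Lambda$ and to the rows already chosen. After normalization these rows solve (1) and have the required stable features.

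(b) Algorithm 1 gives a unique answer, up to signs and ordering, under three conditions:

- $\dim\mathcal R=|J|$;
- the variance ratios in step 2 are distinct;
- the two planes in step 4, if that step is needed, are distinct.

Each holds almost everywhere. For the first, there are at most two rows of $A^2$ outside $J$, and their lag coefficients are unrestricted. Since $\Lambda$ is complementary to $\mathcal R^1$ and $m\ge2$, these rows are generically independent modulo $\mathcal R^1$. For the second, at most one variance ratio is fixed. For the third, the presence of both a free and a semi-free equation implies $n\ge3$, and the contemporaneous part of the free equation is unrestricted.

At any observationally equivalent admissible point, the rows in $J$ lie in $\mathcal R$, span it and diagonalize both forms. The other rows lie in $Z^p$, and the semi-free row has the same contemporaneous direction in all regimes. That point therefore coincides with the output of the algorithm.

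(c) By (a), the mixed windows satisfy the scheme with the true stable features. The three conditions in (b) are the nonvanishing of rational functions of the mixing weights, and they hold at the correct dating. The argument in (b) then applies to the mixed windows.

Finally, the construction in (a) is smooth in the weights, so the scheme survives misdating. By (b) and the constant rank theorem, the rank condition holds almost everywhere. This proves that (ii) implies (i) in Theorem 3. ∎
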